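# Monte Carlo smoothing from an arbitrary filter: sharp rates and counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward simulation converts the output of a filter into draws of state trajectories. We determine how much of the filter's accuracy must survive this conversion. The $N$-particle filter is assumed only to have $L^p$ error $O(N^{-1/2})$ for bounded test functions at each time, where $p\ge2$. Dependence between times is arbitrary. Consider models on the unit cube in $\mathbb R^d$ whose transition density is bounded above and below and has Hölder–Zygmund smoothness $s$. For $s$-smooth functions of $m\ge2$ consecutive states, the worst-case mean-squared smoothing error has exact order

$$
N^{-\min(1,\,s/s_*)},\qquad s_*=\frac{d(m-1)}{2(m-1)+p}.
$$

The one exception is $p=2$, $s=s_*$, where the order lies between $N^{-1}\log\log N$ and $N^{-1}\log N$. The upper bound is uniform in the length of the series. For $s<s_*$, the lower bound holds in every model with densities, and for every smoother that only recombines stored particles. Without smoothness, backward simulation can be inconsistent even when the particles at each time are an exact independent sample from the filtering distribution. Under the same density bounds, interleaving $m$ independent filter runs restores the rate $N^{-1}$ without smoothness, while $m-1$ runs need not.

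**Key words:** backward simulation; lower bounds; pairwise independence; particle filters; sequential Monte Carlo; state-space models

## 1 Introduction

This paper asks whether an accurate filter is enough for accurate smoothing. We work with the state-space model

$$
x_{t+1}\sim f(x_{t+1}|x_t),\qquad y_t\sim g(y_t|x_t),
$$

with states in $\mathsf X\subseteq\mathbb R^d$ and a fixed record $y_{1:T}$. Write $\pi_t$ for the law of $x_t$ given $y_{1:t}$, and $Q$ for the law of $x_{1:T}$ given $y_{1:T}$. These are related by

$$
Q(dx_{1:T})=\pi_T(dx_T)\prod_{t=1}^{T-1}B_t(x_{t+1},dx_t),\qquad
B_t(x',dx)=\frac{f(x'|x)\,\pi_t(dx)}{\int f(x'|u)\,\pi_t(du)}. \tag{1}
$$

Godsill, Doucet & West (2004) replace each $\pi_t$ in (1) by a particle approximation $\pi_t^N$ and simulate from the resulting law $Q^N$. They present the method as usable with any filter, and their convergence argument has the same modular form. The only property of the filter that it invokes is a mean-squared error of order $N^{-1}$ at each separate time (their Theorem 1). Its conclusion is the same rate for all bounded functions of the trajectory (their Theorem 2).

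Douc, Garivier, Moulines & Olsson (2011) observed that this proof contains a mistake, which they judged difficult to correct. Indeed, the induction hypothesis is applied to a test function that depends on the particles. Douc *et al.* obtained the Monte Carlo rate for the auxiliary particle filter by another route. Further results are due to Del Moral, Doucet & Singh (2010), Dubarry & Le Corff (2013) and Dau & Chopin (2023). All of these analyses use the conditional law of each particle generation given the past. Gerber & Chopin (2017) prove consistency for quasi-Monte Carlo filters under continuity conditions. Finke & Singh (2017) show that the asymptotic smoothing variance can grow exponentially with $d$ even when local filtering errors do not, which concerns the constant in front of $N^{-1}$. To our knowledge, it has not been determined what follows from the marginal filtering bounds alone.

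We show that the modular argument cannot be repaired as it stands, and we find what is true in its place. Suppose the filter has $L^p$ error $O(N^{-1/2})$, and the test function has smoothness $s>0$ and involves $m\ge2$ consecutive states. Put

$$
\gamma=1+\frac{p}{2(m-1)},\qquad s_*=\frac d{2\gamma},\qquad
R_N=\begin{cases}N^{-1}\log N,&p=2\text{ and }s=s_*,\\ N^{-\min(1,\,s/s_*)},&\text{otherwise.}\end{cases} \tag{2}
$$

On the unit cube, with an $s$-smooth transition density bounded above and below, the mean-squared error is $O(R_N)$ uniformly in $T$ (Theorem 4). For $s<s_*$ this order is attained in every model, and no other way of recombining the stored particles does better (Theorem 1). The order $N^{-1}$ is of course attained by independent sampling and a function of $x_T$.

For $p=2$, the hypothesis of Godsill *et al.*, the Monte Carlo rate is guaranteed over this class of models **if and only if $s>d(m-1)/(2m)$**. For marginal and pairwise smoothing the threshold is $d/4$. Thus for $s=1$ the worst-case order is $N^{-1}$ when $d\le3$, and $N^{-4/d}$ when $d\ge5$. The familiar approach of bounding an empirical measure uniformly over a smoothness class (Dudley, 1969) would lead to the threshold $d/2$ and the order $N^{-2s/d}$, neither of which is sharp here.

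Section 2 sets out the assumptions, and Section 3 proves the general lower bound. Section 4 gives an example of inconsistency with exact samples. Section 5 gives slow rates for a fixed model and test function. Section 6 contains some discussion, and the upper bounds are proved in Appendix A.

## 2 Filtering and smoothing with an arbitrary filter

By a *filter* we mean random probability measures

$$
\pi_t^N=\sum_{i=1}^Nw_t^{(i)}\delta_{x_t^{(i)}},\qquad t=1,\dots,T,
$$

defined on a common probability space, with $N\ge2$. We write $\mu(h)=\int h\,d\mu$, and $\|h\|$ for the supremum norm.

**Assumption 1** *For some $p\in[2,\infty)$ and $c<\infty$, every $t$ and every measurable $h$ with $\|h\|\le1$,*

$$
E\,|\pi_t^N(h)-\pi_t(h)|^p\le c^pN^{-p/2}.
$$

The backward pass of Godsill *et al.* is as follows.

**Algorithm 1**

- Draw $\tilde x_T$ from $\pi_T^N$.
- For $t=T-1,\dots,1$, draw $\tilde x_t$ from $B_t^N(\tilde x_{t+1},\cdot)$, the kernel in (1) with $\pi_t^N$ in place of $\pi_t$.

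Given the filter, the output has law $Q^N$. We study

$$
\mathcal E_N(\phi)=E\{Q^N(\phi)-Q(\phi)\}^2 .
$$

The average of $\phi$ over $n$ conditionally independent backward passes has mean-squared error between $\mathcal E_N(\phi)$ and $\mathcal E_N(\phi)+\|\phi\|^2/n$. Our lower bounds therefore hold for any number of passes, and our upper bounds hold for $n\ge N$.

To measure smoothness, let $r=\lfloor s\rfloor+1$ and let $\Delta_u^r$ be the $r$th difference with step $u$. For continuous $h$ define

$$
\|h\|_s=\|h\|+\sup_{z,\,u\ne0}\frac{|\Delta_u^rh(z)|}{|u|^s}.
$$

This gives the Hölder space when $s$ is not an integer, and the Zygmund space when it is. The upper bounds use the following conditions, which place no restriction on $g$.

**Assumption 2** $\mathsf X=[0,1)^d$, *and* $0<\sigma_-\le f(x'|x)\le\sigma_+<\infty$ *for all* $x,x'$.

**Assumption 3** $\sup_x\|f(\cdot|x)\|_s\le L<\infty$.

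A *cube of level $j$* is a half-open dyadic cube of side $2^{-j}$. If $b$ is a smooth function supported in the open unit cube, $b_\Gamma$ denotes its copy translated and dilated to the cube $\Gamma$. We use two standard facts.

**(F1)** On any cube of level $j\ge0$, $h$ is uniformly within $C\|h\|_s2^{-js}$ of a polynomial of degree less than $r$. This is Whitney's theorem (Brudnyi, 1970).

**(F2)** If $\psi_j=\sum_\Gamma a_\Gamma b_\Gamma$ is a sum over cubes of level $j$ with $|a_\Gamma|\le1$, then $\|\sum_{j\ge0}2^{-js}\psi_j\|_s\le C$. This follows by summing $|\Delta_u^r\psi_j|\le C\min\{1,(2^j|u|)^r\}$.

Throughout, $C$ and $\kappa$ denote positive constants independent of $N$, and $\lambda$ is the uniform law on $[0,1)^d$.

## 3 A lower bound for smoothing using stored particles

Our first result requires neither Assumption 2 nor Assumption 3. It covers, for example, non-degenerate linear Gaussian models.

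**Theorem 1** *Take any model for which $Q$ has a Lebesgue density, any $m\ge2$ distinct times $t_1,\dots,t_m$, and any $p\ge2$ and $s>0$. There is $\kappa>0$ such that, for every $N$, there are a filter and a function $\phi$ of $(x_{t_1},\dots,x_{t_m})$ with the following properties.*

1. *The filter has equal weights and satisfies Assumption 1 with $c$ depending only on $p$.*
2. *Almost surely, $\phi(x_{t_1}^{(i_1)},\dots,x_{t_m}^{(i_m)})=0$ for all $i_1,\dots,i_m$.*
3. *$\|\phi\|_s\le1$ and $Q(\phi)\ge\|\phi\|/2\ge\kappa N^{-s/(2s_*)}$.*

Any smoother supported on sequences of stored particles thus returns the value zero, and has squared error at least $\kappa^2N^{-s/s_*}$. This includes Algorithm 1 and its rejection and MCMC variants, which Dau & Chopin (2023) call skeleton-based.

The filter will choose one row from a table of particle configurations. The table is long enough to integrate every function of one state, but too short for its rows to cover the $m$-fold product space. Its existence follows from a probabilistic argument of the kind used for averaging samplers (Canetti, Even & Goldreich, 1995).

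**Proof.** Let $\mu$ be the marginal of $Q$ at the chosen times. Choose a half-open cube $D$ with integer vertices and volume $V$ such that $\mu(D^m)\ge3/4$, taking $D=\mathsf X$ if $\mathsf X$ is the unit cube. By absolute continuity there is $v\in(0,1)$ such that sets of volume at most $2vV^m$ have $\mu$-measure at most $1/4$.

Let $j\ge0$ be the smallest integer with $M:=V2^{jd}\ge(2/v)N^\gamma$, and put $K=\lceil MN^{p/2-1}\rceil$. Since $\gamma(m-1)=m-1+p/2$,

$$
2^j\le CN^{\gamma/d},\qquad KN^m\le2MN^{m-1+p/2}\le vM^m. \tag{3}
$$

Partition $\mathbb R^d$ into $M+1$ cells: the cubes of level $j$ in $D$, and the complement of $D$.

*The table.* Fix one of the chosen times $t$. Draw cells $\Gamma_t^{k,i}$, for $k\le K$ and $i\le N$, independently according to their $\pi_t$-probabilities. Set

$$
\nu_t^k=\frac1N\sum_{i=1}^N\pi_t(\,\cdot\,|\Gamma_t^{k,i}),\qquad z_k(h)=\sqrt N\{\nu_t^k(h)-\pi_t(h)\}.
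$$

Suppose first that $h$ has a constant value $\pm1$ on each cell. The $z_k$ are independent and $|z_k|\le2\sqrt N$. Hoeffding's inequality gives $P(|z_k|>u)\le2e^{-u^2/2}$. With $\eta=(2\sqrt N)^{2-p}/4$ we have $\eta|z_k|^p\le z_k^2/4$, so

$$
E\,e^{\eta|z_k|^p}\le1+\eta E\big(|z_k|^pe^{z_k^2/4}\big)\le e^{\eta A_p},
$$

where $A_p$ depends only on $p$. Hence

$$
P\Big(\sum_k|z_k|^p>A_pK+(M+1)/\eta\Big)\le e^{-(M+1)}.
$$

There are only $2^{M+1}$ such functions $h$, and $(M+1)/(\eta K)\le2^{p+1}$. We can therefore fix a table for which

$$
\frac1K\sum_{k=1}^K|z_k(h)|^p\le A_p+2^{p+1} \tag{4}
$$

holds for all of them. For general $h$, the left side of (4) is a convex function of the conditional means of $h$ on the cells. So (4) holds whenever $\|h\|\le1$.

*The filter.* Draw a single index $I$ uniformly from $\{1,\dots,K\}$. Given $I$, at each chosen time draw $x_t^{(i)}\sim\pi_t(\cdot|\Gamma_t^{I,i})$ independently. At other times sample independently from $\pi_t$. Conditionally on $I$, Hoeffding's inequality bounds the $L^p$ norm of $\sqrt N\{\pi_t^N(h)-\nu_t^I(h)\}$ in terms of $p$ alone. Together with (4), this proves property 1.

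*The test function.* Call a cube of level $j$ in $D^m$ *visited* if it equals $\Gamma_{t_1}^{k,i_1}\times\dots\times\Gamma_{t_m}^{k,i_m}$ for some $k,i_1,\dots,i_m$. By (3), at most a fraction $v$ of the cubes are visited. Take a smooth $b$ with $0\le b\le1$, supported in the open unit cube of $\mathbb R^{md}$ and equal to one on a set of volume at least $1-v$. Let $\psi$ be the sum of its copies over the unvisited cubes.

Then $\psi$ vanishes on every tuple of stored particles. It equals one on $D^m$ outside a set of volume at most $2vV^m$, so $\mu(\psi)\ge1/2$. By (F2) and (3), $\phi=2^{-js}\psi/C$ has properties 2 and 3. ■

## 4 Example 1: Inconsistency with exact samples

As $p$ increases, $s_*$ tends to zero. One might hope that a perfect sample at each time would remove the need for smoothness altogether. The next example shows that it does not. It also shows that backward simulation can fail where the smoother based on ancestral trajectories succeeds.

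**Theorem 2** *There is a model with $\mathsf X=[0,1)$, $T=2$ and a measurable transition density satisfying $1/2\le f\le3/2$, and for each $N$ an equally weighted filter, with the following properties.*

1. *At each time $t$, the $N$ particles are independent with law $\pi_t$.*
2. *Each trajectory $(x_1^{(i)},x_2^{(i)})$ has law $Q$. For every $\phi\in L^2(Q)$, the average of $\phi$ over these trajectories has variance at most $(N^{-1}+N^{-2})\operatorname{var}_Q(\phi)$.*
3. *If $H$ is the event that $x_1$ and $x_2$ lie in the same half of $[0,1)$, then $Q(H)\le7/12$, but $Q^N(H)\to3/4$ in probability.*

**Proof.** *The model.* Let $\sigma(x)$ be $-1$ on the left half of $[0,1)$ and $+1$ on the right half. By the isomorphism theorem for atomless standard probability spaces, we may identify a uniform $x$, up to null sets, with $(\sigma,u)$. Here $u=(u_n)_{n\ge2}$ is independent of $\sigma$ and consists of independent standard Gaussian vectors $u_n\in\mathbb R^{n^8}$. Write $x=(\sigma,u)$ and $x'=(\tau,v)$, and define

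$$
A=\bigcup_{n\ge2}\{\langle u_n,v_n\rangle>n^6/2\},\qquad f(x'|x)=1+\tfrac12\,\sigma\tau\,1_A(u,v).
$$

Take a uniform initial law and a constant likelihood, so that $\pi_1=\pi_2=\lambda$. For independent $u$ and $v$, Chebyshev's inequality gives $P(A)\le\sum_{n\ge2}4n^{-4}<1/3$. Thus $Q(H)=1/2+P(A)/4\le7/12$.

*The filter.* We generate $x_1^{(i)}=(\sigma^i,u^i)$ and $x_2^{(i)}=(\tau^i,v^i)$. All the $u^i_n$ and $v^i_n$ are jointly Gaussian and standard, and the only non-zero cross-covariances are

$$
\operatorname{cov}(u_N^i,v_N^k)=N^{-2}\,\mathrm{Id},\qquad i\ne k.
$$

The covariance matrix is positive definite because $(N-1)N^{-2}<1$. Given the Gaussian variables, draw the pairs $(\sigma^i,\tau^i)$ independently, with probabilities $\{1+\frac12\sigma\tau1_A(u^i,v^i)\}/4$.

Conditionally on the Gaussian variables, the $\sigma^i$ are independent uniform signs, and so are the $\tau^i$. This proves property 1. Since $u^i$ and $v^i$ are independent, each trajectory has law $Q$.

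Different trajectories are independent given the Gaussian blocks with index $N$. For $i\ne k$, the standard Gaussian vectors $(u_N^i,v_N^i)$ and $(u_N^k,v_N^k)$ have cross-covariance of operator norm $N^{-2}$. By Gebelein's inequality (Gebelein, 1941; Janson, 1997), this norm bounds the correlation between any square-integrable functions of the two vectors. Property 2 follows.

*The backward pass.* For $i\ne k$, the variable $\langle u_N^i,v_N^k\rangle$ has mean $N^6$ and variance at most $2N^8$. With probability at least $1-8N^{-2}$ we therefore have $(u^i,v^k)\in A$ for all $i\ne k$.

Let $N_k$ be the number of indices $i$ with $\sigma^i=\tau^k$. On the event just described, a backward step from $x_2^{(k)}$ stays in the same half with probability

$$
\frac{\frac32N_k+O(1)}{\frac32N_k+\frac12(N-N_k)+O(1)}.
$$

Since $|N_k/N-1/2|=|\sum_i\sigma^i|/(2N)$, this tends to $3/4$ in probability, uniformly in $k$. ■

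In this model $f$ is bounded and the predictive density equals one, so the integrability condition of Godsill *et al.* (their Assumption 2) holds. Their filtering bound holds too. Those two hypotheses therefore do not imply even consistency.

## 5 Example 2: Slow convergence in a fixed smooth model

The test function in Theorem 1 changes with $N$. For $p=2$ we now use a single test function for all $N$, and also treat the boundary $s=s_*$. Below the boundary, the filter is at least as accurate in mean square as exact independent sampling, for every function of a single state.

**Theorem 3** *Let $p=2$, $T=m\ge2$ and $0<s\le s_*$. Let the states be independent with law $\lambda$, and let the likelihood be constant. There are a function $\phi$ with $\|\phi\|_s\le1$ and, for each $N$, an equally weighted filter such that, for all large $N$,*

$$
\mathcal E_N(\phi)\ge\begin{cases}\kappa N^{-s/s_*},&s<s_*,\\ \kappa N^{-1}\log\log N,&s=s_*.\end{cases} \tag{5}
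$$

*For every $h\in L^2(\lambda)$, the estimate $\pi_t^N(h)$ is unbiased. Its variance is at most $\operatorname{var}_\lambda(h)/N$ if $s<s_*$, and at most twice this if $s=s_*$.*

The proof occupies Sections 5.1 and 5.2. In this model $Q^N=\bigotimes_t\pi_t^N$, and $\gamma=m/(m-1)$.

### 5.1 Specification of the design and test function

We use the classical linear construction of pairwise independent variables; see Chor & Goldreich (1989). For $j\ge1$ put

$$
\ell_j=\lfloor j/\gamma\rfloor,\qquad n=n_j=2^{d\ell_j},\qquad M=2^{dj},\qquad q=2M/n.
$$

Call the $n$ cubes of level $\ell_j$ *strata*. Bisect every cube of level $j$ in its first coordinate, and label the $q$ half-cubes in each stratum by the elements of the field $\mathbb F_q$. Since $n\le q^{m-1}$, we can assign distinct vectors $v_u\in\{1\}\times\mathbb F_q^{m-1}$ to the strata $u$. Any two of these vectors are linearly independent.

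Let $A_1,\dots,A_m$ be invertible $m\times m$ matrices over $\mathbb F_q$, and let $I$ be uniform on $\mathbb F_q^m$. At time $t$, select in each stratum $u$ the half-cube with label $\langle A_tv_u,I\rangle$. Let $\nu_t^I$ be uniform on the union of the selected half-cubes, and put $\nu^I=\bigotimes_t\nu_t^I$. For fixed $t$ the labels are uniform and pairwise independent. Writing $\mathsf E_l$ for averaging over cubes of level $l$, we obtain

$$
E\,\nu_t^I(h)=\lambda(h),\qquad
\operatorname{var}\nu_t^I(h)\le n_j^{-1}\|\mathsf E_{j+1}h-\mathsf E_{\ell_j}h\|_{L^2(\lambda)}^2. \tag{6}
$$

Let $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_m)$ be a tuple of cubes of level $j$, lying in strata $u_1,\dots,u_m$. Call it *regular* if the vectors $A_tv_{u_t}$ are linearly independent. For independent uniform invertible matrices $A_t$, this has probability at least $\prod_{k\ge1}(1-2^{-k})>1/4$. Fix matrices for which at least $M^m/4$ tuples are regular.

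Let $\xi_t^I(\Gamma)$ be $+1$, $-1$ or $0$ according as the right half, the left half or neither half of $\Gamma$ is selected at time $t$. Put $\xi^I(\boldsymbol\Gamma)=\prod_t\xi_t^I(\Gamma_t)$. For signs $\omega_i$ indexed by $i\in\mathbb F_q^m$, define

$$
S(\boldsymbol\Gamma)=\sum_i\omega_i\,\xi^i(\boldsymbol\Gamma).
$$

For a regular tuple, exactly $2^m$ terms of this sum are non-zero. Independent uniform signs then give $E|S(\boldsymbol\Gamma)|\ge1$. Fix signs for which $\sum_{\boldsymbol\Gamma}|S(\boldsymbol\Gamma)|\ge M^m/4$.

Choose a smooth $b$, supported in the open unit cube of $\mathbb R^d$, with average $+1$ on the right half and $-1$ on the left half. Set

$$
\psi_j(x_{1:m})=\sum_{\boldsymbol\Gamma}\operatorname{sign}\{S(\boldsymbol\Gamma)\}\prod_{t=1}^mb_{\Gamma_t}(x_t).
$$

Since $\nu_t^I(b_\Gamma)=\xi_t^I(\Gamma)/n$,

$$
\{E\,\nu^I(\psi_j)^2\}^{1/2}\ge E\{\omega_I\nu^I(\psi_j)\}=(qn)^{-m}\sum_{\boldsymbol\Gamma}|S(\boldsymbol\Gamma)|\ge2^{-m-2}.
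$$

Now let $\phi=\sum_{j\ge1}\varepsilon_j2^{-js}\psi_j$, with signs $\varepsilon_j$ to be chosen. Then $Q(\phi)=0$, and $\|\phi\|_s\le C$ by (F2).

Under the design of level $j$, the density of $\nu^I$ is constant on cubes of level $j+1$. Since $b$ integrates to zero, $\nu^I(\psi_{j'})=0$ for all $j'>j$. Choose the $\varepsilon_j$ successively so that, under this design, the expected product of the $j$th term of $\nu^I(\phi)$ and the sum of the earlier terms is non-negative. Then, for the design of every level $j$,

$$
E\,\nu^I(\phi)^2\ge4^{-m-2}\,2^{-2js}. \tag{7}
$$

### 5.2 Filtering and smoothing

*The case $s<s_*$.* Use the smallest $j$ with $n_j\ge N$, so that $2^j\le CN^{\gamma/d}$, and draw $I$. Independently at each time, choose $N$ strata uniformly without replacement and place a uniform point in the selected half-cube of each.

Each particle has law $\lambda$. Given their strata, any two particles at the same time are independent and uniform on those strata. The covariance of their $h$-values is thus that of two stratum averages sampled without replacement, which is non-positive. This gives the stated mean and variance. Moreover $E\{Q^N(\phi)|I\}=\nu^I(\phi)$, so Jensen's inequality and (7) give (5).

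*The case $s=s_*$.* Let $J$ be the set of levels $j=4^k$, $k\ge1$, with $n_j\le N$. Its size is of order $\log\log N$. Choose the design of level $j\in J$ with probability $n_j/(2N)$, and use it at all times. These probabilities sum to at most one, because the $n_j$ are distinct powers of two. With the remaining probability, use $\lambda$ in place of every $\nu_t^I$. Given the chosen measures, sample all particles independently from them.

The filter is unbiased. The intervals $(\ell_j,j+1]$, $j\in J$, are disjoint, since $\ell_{4j}\ge2j$. By (6) and the orthogonality of martingale increments,

$$
\operatorname{var}\pi_t^N(h)\le\frac{\operatorname{var}_\lambda(h)}N+\frac1{2N}\sum_{j\in J}\|\mathsf E_{j+1}h-\mathsf E_{\ell_j}h\|_{L^2(\lambda)}^2\le\frac{3\operatorname{var}_\lambda(h)}{2N}.
$$

Here $2s=d/\gamma$, so $n_j2^{-2js}\ge2^{-d}$. Jensen's inequality and (7) now give

$$
\mathcal E_N(\phi)\ge4^{-m-2}\sum_{j\in J}\frac{n_j}{2N}\,2^{-2js}\ge\frac{\kappa|J|}N .
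$$

Dividing $\phi$ by a constant completes the proof of Theorem 3. ■

### 5.3 Results for the smoothed mean

The roughness can be moved from the test function into the transition density. Even a posterior mean is then estimated slowly.

**Corollary 1** *Let $T=m=2$, so that $s_*=d/(p+2)$, and let $\phi$ be the first coordinate of $x_1$.*

1. *If $p=2$ and $s\le d/4$, then (5) holds for a fixed model and a sequence of filters satisfying Assumptions 1–3.*
2. *If $p>2$ and $s<s_*$, then $\mathcal E_N(\phi)\ge\kappa N^{-s/s_*}$ for large $N$, for models and filters that depend on $N$ but satisfy Assumptions 1–3 with fixed constants.*

**Proof.** Apply Theorem 3 or Theorem 1, respectively, to the independent uniform model with $\lfloor N/2\rfloor$ particles. Call the resulting test function $\psi$ and the filter $(\mu_1,\mu_2)$. Put $\bar\psi(x,x')=\psi(x,x')-\int\psi(x,u)\,du$.

Let $x^-$ be $x$ with its first coordinate halved, and let $x^+=x^-+(1/2,0,\dots,0)$. Define a new model with uniform initial law, constant likelihood and

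$$
f(x'|x^\pm)=1\pm\tfrac14\bar\psi(x,x').
$$

Assumptions 2 and 3 hold, and $\pi_1=\pi_2=\lambda$. Form $\pi_1^N$ by splitting each atom $x$ of $\mu_1$ equally between $x^-$ and $x^+$, and put $\pi_2^N=\mu_2$. Assumption 1 is preserved, with $c$ multiplied by at most $\sqrt3$.

The denominator of $B_1^N$ is identically one, and $\phi(x^+)-\phi(x^-)=1/2$. Therefore

$$
Q^N(\phi)-Q(\phi)=\tfrac1{16}(\mu_1\otimes\mu_2-\lambda\otimes\lambda)(\psi)
-\tfrac1{16}\{(\mu_1-\lambda)\otimes\lambda\}(\psi)+(\pi_1^N-\lambda)(\phi).
$$

The first term obeys the required lower bound. The other two have mean square $O(N^{-1})$, which is of smaller order. ■

## 6 Discussion

A bound on the filtering error at each time says nothing about how the particle sets at different times are aligned. Backward simulation combines particles across times, and so is sensitive to this alignment. Formula (2) gives the trade-off between the moments controlled by the filter, the smoothness of the problem, the dimension and the number of states examined together.

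The filters in our lower bounds are adversarial constructions. They do not contradict the positive results for standard particle filters cited in Section 1. They show that those results need some information about dependence across time. When such information is unavailable, Appendix A offers two substitutes under Assumption 2: enough smoothness and moments, or a few independent runs. Two alternating runs suffice for all marginal and adjacent-pair expectations.

Two questions remain open. At $p=2$, $s=s_*$ we have shown that the Monte Carlo rate fails, but have located the loss only between $\log\log N$ and $\log N$. Also, although Theorem 1 applies on unbounded state spaces, our matching upper bound is restricted to the cube.

## A Proof of convergence for backward simulation from an arbitrary filter

We first bound the filtering error at one time when the test function is evaluated at particles from later times. For bounded measurable $k:\mathsf X\times\mathsf X^l\to\mathbb R$ and $t+l\le T$, define

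$$
Z(z)=(\pi_t^N-\pi_t)\{k(\cdot,z)\},\qquad
W_t(k)=\int|Z(z)|\,(\pi_{t+1}^N\otimes\dots\otimes\pi_{t+l}^N)(dz).
$$

**Lemma 1** *Let $\mathsf X=[0,1)^d$, let Assumption 1 hold, and let $1\le l\le m-1$. Suppose that, for each $x$, the function $k(x,\cdot)$ is a product of two functions with $\|\cdot\|_s\le1$. Then $E\,W_t(k)^2\le CR_N$, where $C$ depends only on $d,m,p,s,c$.*

**Proof.** *Decomposition by level.* Let $P_j$ denote tensor-product Lagrange interpolation in $z$ on each cube of level $j$. We use degree $2r$ in each coordinate and a rescaled copy of a fixed grid of interior nodes. These operators are uniformly bounded and reproduce polynomials of degree $2r$. Applying (F1) to both factors of $k(x,\cdot)$ gives $\|k-P_jk\|\le C2^{-js}$.

Put $k_0=P_0k$ and $k_j=P_jk-P_{j-1}k$. Then $k=\sum_jk_j$ uniformly, and $\|k_j\|\le C2^{-js}$. Let $Z_j$ be defined as $Z$, with $k_j$ in place of $k$.

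On a cube $\boldsymbol\Gamma=\Gamma_1\times\dots\times\Gamma_l$ of level $j$, the function $Z_j$ is a polynomial. Its supremum there is at most a constant times its largest absolute value at the nodes. The nodes are deterministic, so Assumption 1 applies at each of them. Thus $Y_{\boldsymbol\Gamma}=2^{js}\sup_{\boldsymbol\Gamma}|Z_j|$ satisfies

$$
Y_{\boldsymbol\Gamma}\le C,\qquad E\,Y_{\boldsymbol\Gamma}^p\le CN^{-p/2}.
$$

Furthermore,

$$
W_t(k)\le\sum_{j\ge0}2^{-js}U_j,\qquad
U_j=\sum_{\boldsymbol\Gamma}Y_{\boldsymbol\Gamma}\prod_{i=1}^l\pi_{t+i}^N(\Gamma_i)\le C.
$$

*A single level.* Write $M_j=2^{jd}$, and let $\Gamma$ range over the cubes of level $j$ in $\mathsf X$. Define deterministic probabilities $w_i(\Gamma)=\{\pi_{t+i}(\Gamma)+M_j^{-1}\}/2$, and put

$$
V=\sum_{\boldsymbol\Gamma}Y_{\boldsymbol\Gamma}^p\prod_iw_i(\Gamma_i),\qquad
G_i=\sum_\Gamma\{\pi_{t+i}^N(\Gamma)-\pi_{t+i}(\Gamma)\}^2 .
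$$

Then $EV\le CN^{-p/2}$. Also $EG_i\le c^2/N$, as is seen by applying Assumption 1 to $\sum_\Gamma\pm1_\Gamma$ and averaging the second moment over independent signs. Jensen's inequality with exponent $p/2$, followed by the Cauchy–Schwarz inequality, yields

$$
U_j^p\le\Big\{\sum_{\boldsymbol\Gamma}Y_{\boldsymbol\Gamma}^{p/2}\prod_i\pi_{t+i}^N(\Gamma_i)\Big\}^2
\le V\prod_i\sum_\Gamma\frac{\pi_{t+i}^N(\Gamma)^2}{w_i(\Gamma)}
\le V\prod_i(4+4M_jG_i).
$$

Expanding the product and using $U_j\le C$ gives

$$
U_j\le C\sum_{S\subseteq\{1,\dots,l\}}U_{j,S},\qquad
U_{j,S}=\min\Big\{1,\Big(V\prod_{i\in S}M_jG_i\Big)^{1/p}\Big\}.
$$

Let $e=|S|$, $\beta>0$ and $\theta=\min\{1/(e+1),\beta/p\}$. Hölder's inequality, which needs no independence, gives

$$
E\,U_{j,S}^\beta\le E\Big(V\prod_{i\in S}M_jG_i\Big)^\theta\le C\big\{N^{-p/2}(M_j/N)^e\big\}^\theta. \tag{8}
$$

*Summation.* It remains to show that $W_S=\sum_j2^{-js}U_{j,S}$ satisfies $EW_S^2\le CR_N$. If $e=0$, then (8) with $\beta=2$ and Minkowski's inequality give $EW_S^2\le C/N$.

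If $e\ge1$, put

$$
\gamma_e=1+\frac p{2e}\ge\gamma,\qquad a_e=\frac e{\max(e+1,\,p/2)}.
$$

Then $\gamma_ea_e\ge1$, with equality only for $p=2$. By (8) with $\beta=2$,

$$
(EW_S^2)^{1/2}\le C\sum_jM_j^{-s/d}\min\big\{1,(M_j/N^{\gamma_e})^{a_e/2}\big\}.
$$

If $2s/d\ne a_e$, summing the geometric series gives

$$
EW_S^2\le CN^{-\gamma_e\min(2s/d,\,a_e)}\le CN^{-\min(s/s_*,\,1)}.
$$

If $2s/d=a_e$, the bound is $CN^{-\gamma_ea_e}\log^2N$. This is $O(N^{-1})$ when $p>2$. It is $O(R_N)$ when $p=2$ and $e<m-1$, because then $s/s_*=\gamma/\gamma_e<1$.

In the remaining case $p=2$, $e=m-1$ and $s=s_*$. Now (8) with $\beta=1$ gives $EU_{j,S}\le C2^{2js}/N$. Expanding the square, and in each product bounding the factor $U_{j',S}$ with the larger index by one, we get

$$
EW_S^2\le C\sum_j2^{-2js}EU_{j,S}\le C\sum_j\min(2^{-2js},N^{-1})\le CN^{-1}\log N.\qquad■
$$

**Theorem 4** *Under Assumptions 1–3, let $m\ge2$ and let $\phi$ be a function of at most $m$ consecutive states. Then*

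$$
\mathcal E_N(\phi)\le C\|\phi\|_s^2\,R_N,
$$

*where $C$ depends only on $d,m,p,s,c,\sigma_-,\sigma_+,L$.*

**Proof.** Let $\phi$ depend on $x_{a:b}$, and assume without loss of generality that $Q(\phi)=0$. With $\Lambda=\sigma_+/\sigma_-$, Assumption 2 gives

$$
B_t(x',\cdot)\ge\Lambda^{-1}\pi_t,\qquad B_t^N(x',\cdot)\le\Lambda\pi_t^N. \tag{9}
$$

Define $H_a=\phi$ and $H_{t+1}=\int B_t(x_{t+1},dx_t)H_t$. Then $H_t$ is a deterministic function of $x_{t:\max(t,b)}$, and $Q(H_t)=0$. Put

$$
\alpha_t=2\|\phi\|_s(1-\Lambda^{-1})^{\max(t-b,0)}.
$$

For $t<b$, the function $H_t(x_t,\cdot)$ is an average of sections of $\phi$ under a law that depends only on $x_t$. Hence $\|H_t(x_t,\cdot)\|_s\le\alpha_t$. For $t\ge b$, $H_t$ depends on $x_t$ alone. By (9) its oscillation contracts by the factor $1-\Lambda^{-1}$ at each step, so $\|H_t\|\le\alpha_t$.

The backward Markov property of $Q^N$ gives

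$$
Q^N(\phi)=\sum_{t=a}^{T-1}Q^N(B_t^NH_t-H_{t+1})+(\pi_T^N-\pi_T)(H_T). \tag{10}
$$

The last term has $L^2$ norm at most $c\,\alpha_TN^{-1/2}$.

For the $t$th summand write $z=x_{t+1:\max(t+1,b)}$, which consists of $l\le m-1$ states, and $F(x,z)=f(x_{t+1}|x)$. Since $\pi_t(FH_t)=H_{t+1}\pi_t(F)$,

$$
B_t^NH_t-H_{t+1}=\frac{(\pi_t^N-\pi_t)(FH_t)-H_{t+1}\,(\pi_t^N-\pi_t)(F)}{\pi_t^N(F)}.
$$

By (9), the law of $z$ under $Q^N$ is at most $\Lambda^l\,\pi_{t+1}^N\otimes\dots\otimes\pi_{t+l}^N$. Therefore

$$
|Q^N(B_t^NH_t-H_{t+1})|\le\frac{\Lambda^{m-1}}{\sigma_-}\{W_t(FH_t)+\alpha_tW_t(F)\}. \tag{11}
$$

By Lemma 1, the right side has $L^2$ norm at most $C\alpha_tR_N^{1/2}$. Since $\sum_t\alpha_t\le2(m+\Lambda)\|\phi\|_s$, Minkowski's inequality applied to (10) completes the proof. ■

The same decomposition shows that independence over a short window can replace smoothness. For fully independent samples, compare the product-form estimators of Kuntz, Crucinio & Johansen (2022).

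**Theorem 5** *Let Assumption 2 hold and let $m\ge2$. Make $m$ independent runs of a filter satisfying Assumption 1 with $p=2$, and take $\pi_t^N$ from run number $t$ modulo $m$. For every bounded measurable function $\phi$ of at most $m$ consecutive states,*

$$
\mathcal E_N(\phi)\le C\|\phi\|^2/N,
$$

*where $C$ depends only on $m,c,\sigma_-,\sigma_+$. If $T\ge m$, no fixed allocation of $m-1$ runs to the time steps gives this guarantee for all such filters.*

**Proof.** For $l\le m-1$, the measure $\pi_t^N$ is independent of $(\pi_{t+1}^N,\dots,\pi_{t+l}^N)$. Conditioning on the latter and using Jensen's inequality gives

$$
E\,W_t(k)^2\le\sup_zE\,Z(z)^2\le c^2\|k\|^2/N.
$$

Use this in (10) and (11), with $\|\phi\|$ in place of $\|\phi\|_s$ in the definition of $\alpha_t$.

With $m-1$ runs, two of any $m$ consecutive times take their particles from the same run. Apply Theorem 1 to those two times, in any model with densities that satisfies Assumption 2. For every $N$ it gives a filter, with $c$ independent of $N$, and a non-zero $\phi$ such that $\mathcal E_N(\phi)\ge\|\phi\|^2/4$. ■
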